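# A short proof of consistency for the estimator of the central tail-index subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the conditional tail-index of a response $Y$ depends on a covariate $X\in\mathbb R^p$ only through a projection $B_0^\top X$, Gardes and Podgorny estimate $B_0$ by minimizing an average of local Hill estimators. We give a short and elementary proof of their consistency theorem, including its technical part, the uniform consistency of the local Hill estimator over all projections. The estimator is squeezed between sums of independent variables, which Chernoff's bound controls. We also correct the statement on one point. The set of canonical bases is not compact, and in exceptional cases the estimated subspace converges although its canonical basis does not.

**Keywords—** Tail-index, dimension reduction, Hill estimator, uniform consistency

## 1 Introduction

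Consider a positive response $Y$ whose distribution given $X=x\in\mathbb R^p$ is heavy-tailed with index $\gamma(x)$. A local estimator of $\gamma(x)$ uses only the largest responses observed near $x$, so it deteriorates quickly as $p$ grows. Dimension reduction methods for conditional tails were proposed by Gardes [4] and Aghbalou et al. [1]; see Engelke et al. [3] for a survey. Gardes and Podgorny [5] treat the case where $\gamma(x)$ is a function of $B_0^\top x$, and their main result is the consistency of an estimator of $B_0$. Throughout, we refer to the 2024 preprint; we have not consulted the 2025 version cited in [3].

The proof in [5] has two parts. The first derives consistency for $B_0$ from the uniform consistency of a tail-index estimator. The second verifies this uniform consistency for a local version of Hill's estimator [8]. It follows Gardes and Stupfler [6] and takes three propositions and six lemmas. It conditions on the numbers of observations in all the windows of a grid, applies Rényi's representation, and compares Hill estimators with perturbed bandwidths and sample fractions.

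We replace the first part by a direct inequality in the manner of Wald [12]. For the second, we observe that the number of exceedances and the sum of log-excesses are monotone both in the threshold and in the window. A single sandwich therefore removes the random threshold and the continuum of windows together. No distribution theory for order statistics and no theorem on empirical processes is needed, and no result of [5] is used.

The ingredients are classical. Deterministic thresholds were used to study Hill's estimator by Hsing [9]; see also Resnick and Stărică [10] and, for a fixed value of the covariate, Bladt et al. [2]. Grids of polynomial size are combined with exponential bounds in [5], [6] and Goegebeur et al. [7]. Inner and outer windows are an instance of bracketing [11, Section 2.4]. Our contribution is to combine them so that the oscillation of the estimator never has to be studied.

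Section 2 recalls the model, Section 3 states the results and Section 4 proves them. The Appendix deals with two points in the formulation of [5], and Section 4 does not depend on it.

## 2 The central tail-index subspace

### 2.1 Framework

We keep the labels of the conditions in [5]. The symbol $\|\cdot\|$ denotes an arbitrary fixed norm on each space involved.

**(M)** The support $\mathcal X$ of $X$ is compact and has interior points, $Y>0$, and $S(y,x):=\mathbb P(Y>y\mid X=x)=y^{-1/\gamma(x)}\mathcal L(y,x)$ with $\mathcal L(\cdot,x)$ slowly varying.

**(C.1)** The variable $\gamma(X)$ has a density, and $0<\underline\gamma\le\gamma\le\overline\gamma<\infty$ on $\mathcal X$.

**(C.2)** As $y\to\infty$, $\mathcal L(y,x)/c(x)\to1$ uniformly on $\mathcal X$, for a measurable function $c$ bounded away from $0$ and $\infty$.

### 2.2 Main definitions

Let $\mathcal V_q$ be the compact set of $p\times q$ matrices with orthonormal columns. For $\theta=(B,x)\in\mathcal V_q\times\mathcal X$, put
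$$\xi_\theta=\xi_{B,x}:=\max\{\gamma(z):\ z\in\mathcal X,\ B^\top z=B^\top x\}\ \ge\ \gamma(x).$$
This is the quantity $\xi_B(B^\top x)$ of [5]. As there, it is taken to be well defined and measurable in $x$. It depends on $B$ only through $\operatorname{span}(B)$.

The *central tail-index (CTI) subspace* $\mathcal S_0$ is the smallest subspace $\operatorname{span}(B)$ for which $\xi_{B,X}=\gamma(X)$ almost surely. It is assumed to exist and to have known dimension $q$.

The *canonical basis* of $\operatorname{span}(B)$ is obtained by putting $B^\top$ in reduced row echelon form, transposing, and applying the Gram–Schmidt process. We write $\mathcal B_q\subset\mathcal V_q$ for the set of canonical bases and $B_0$ for that of $\mathcal S_0$.

## 3 Estimation of the CTI subspace

### 3.1 General procedure

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Fix a compact set $\mathcal X_0$ in the interior of $\mathcal X$ and let $\Theta:=\mathcal B_q\times\mathcal X_0$. Given estimators $\widehat\xi_\theta$ of $\xi_\theta$, let $\widehat B_n$ be a minimizer over $\mathcal B_q$ of
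$$\widehat\Psi_n(B):=\frac1n\sum_{i=1}^n\widehat\xi_{B,X_i}\,\mathbb I\{X_i\in\mathcal X_0\}.$$
Probabilities are read as outer probabilities where necessary. The conditions are as follows.

**(C.3)** $\mathbb P(\xi_{B,X}>\gamma(X),\ X\in\mathcal X_0)>0$ for every $B\in\mathcal B_q\setminus\{B_0\}$.

**(C.4)** $|\xi_{B,x}-\xi_{B',x}|\le R(x)\|B-B'\|$ for $B,B'\in\mathcal B_q$ and $x\in\mathcal X$, where $\mathbb E R(X)<\infty$.

**(C.5)** $e_n:=\sup_{\theta\in\Theta}|\widehat\xi_\theta-\xi_\theta|\xrightarrow{\mathbb P}0$.

### 3.2 Main result

For $B\in\mathcal V_q$, let
$$D(B):=\mathbb E\big[(\xi_{B,X}-\gamma(X))\,\mathbb I\{X\in\mathcal X_0\}\big]\ge0.$$
By (C.4), the restriction of $D$ to $\mathcal B_q$ is Lipschitz, so it extends continuously to the closure $\overline{\mathcal B}_q$. Let $\mathcal Z$ be the zero set of this extension. Condition (C.3) says that $\mathcal Z\cap\mathcal B_q=\{B_0\}$.

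**Theorem 1.** *Assume (M), (C.1) and (C.3)–(C.5). Then $\operatorname{dist}(\widehat B_n,\mathcal Z)\xrightarrow{\mathbb P}0$. In particular, if $\mathcal Z=\{B_0\}$, then $\|\widehat B_n-B_0\|\xrightarrow{\mathbb P}0$.*

In [5] the set $\mathcal B_q$ is asserted to be compact. This would make $\mathcal Z=\{B_0\}$ automatic, and the statement above would be [5, Theorem 1] without (C.2). However, for $p=2$ the vector $(0,-1)^\top$ lies in $\overline{\mathcal B}_1\setminus\mathcal B_1$, and it can belong to $\mathcal Z$ (Example 1 in the Appendix).

Part i) of the next result shows that nothing is lost: Theorem 1 yields [5, Theorem 1] in every model where that statement is true. Part ii) identifies $\mathcal Z$.

**Proposition 1.** *Assume (M), (C.1), (C.3) and (C.4).*

*i) If $\mathcal Z\ne\{B_0\}$, there are estimators satisfying (C.5) for which $\widehat B_n$ does not converge to $B_0$.*

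*ii) If $B\mapsto\xi_{B,x}$ is lower semicontinuous on $\mathcal V_q$ for each $x\in\mathcal X_0$, then every element of $\mathcal Z$ spans $\mathcal S_0$. If, in addition, the first $q$ rows of $B_0$ are linearly independent, then $\mathcal Z=\{B_0\}$.*

### 3.3 The local Hill estimator

Take sequences $h=h_n>0$ and $\alpha=\alpha_n\in(0,1)$. For $\theta=(B,x)$, define the window
$$T_\theta(r):=\{z\in\mathcal X:\ \|B^\top(z-x)\|\le r\}.$$
Let $M_\theta$ be the number of $i\le n$ with $X_i\in T_\theta(h)$. Denote the corresponding responses by $Z_1\ge Z_2\ge\cdots$ and put $k=\lfloor\alpha M_\theta\rfloor$. The local Hill estimator is
$$\widehat\xi^{(H)}_\theta:=\frac1k\sum_{j=1}^k\ln\frac{Z_j}{Z_{k+1}}$$
when $\alpha M_\theta>1$, and $0$ otherwise. The resulting estimator of $B_0$ is denoted by $\widehat B_n^{(H)}$.

For $\theta=(B,x)\in\mathcal B_q\times\mathcal X$, let $S_\theta$ be the survival function of $Y$ given $B^\top X=B^\top x$, and let $Q_\theta(u):=\inf\{y:S_\theta(y)\le u\}$. Set
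$$\Lambda_\theta(s):=\ln Q_\theta(e^{-s}),\qquad \Delta_\theta(s,t):=\Lambda_\theta(s+t)-\Lambda_\theta(s)-\xi_\theta t.$$
If one writes $Q_\theta(u)=u^{-\xi_\theta}\ell_\theta(1/u)$ as in [5], then $\Delta_\theta(s,t)=\ln[\ell_\theta(e^{s+t})/\ell_\theta(e^s)]$. In the following conditions, $\theta$ ranges over $\mathcal B_q\times\mathcal X$.

**(H.1)** $X$ has a density. We write $f_\theta$ for the density of $B^\top X$ at $B^\top x$.

**(H.2)** The map $\theta\mapsto f_\theta$ is Lipschitz, and it is positive on $\Theta$.

**(H.3)** The map $\theta\mapsto\xi_\theta$ is continuous.

**(H.4)** $\sup_\theta\sup_{t>0}|\Delta_\theta(s,t)|\to0$ as $s\to\infty$.

**(H.5)** For some $\kappa>0$,
$$\omega_n:=\sup_{\theta=(B,x)}\ \sup_{z\in T_\theta(h)}\ \sup_{n^{-1-\kappa}\le u\le1-n^{-1-\kappa}}\left|\ln\frac{Q_{B,z}(u)}{Q_{B,x}(u)}\right|\to0.$$

We need only the following consequence of (H.4), which, unlike (H.4), allows logarithmic factors in $\ell_\theta$.

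**(U)** For each fixed $t\in\mathbb R$, $\sup_\theta|\Delta_\theta(s,t)|\to0$ as $s\to\infty$.

The absolute value in (H.4) is not printed in [5], but it is used in the proof of Lemma 6 there. The Appendix shows that (U) also holds under the printed reading, in the setting of [5] with (C.2).

**Theorem 2.** *Assume (M), (C.1), (H.1), (H.2), (U) and (H.5). If $\alpha\to0$ and $nh^q\alpha/\ln n\to\infty$, then*
$$\sup_{\theta\in\Theta}\big|\widehat\xi^{(H)}_\theta-\xi_\theta\big|\to0\quad\text{almost surely}.$$

This contains [5, Theorem 2], which also requires (H.3), (H.4) and $\alpha\ln(nh^q)\to0$, and gives convergence in probability.

**Corollary 1.** *Under (C.3), (C.4) and the assumptions of Theorem 2,*
$$\big\|\widehat B_n^{(H)}[\widehat B_n^{(H)}]^\top-B_0B_0^\top\big\|\xrightarrow{\mathbb P}0.$$
*If the first $q$ rows of $B_0$ are linearly independent, then also $\|\widehat B_n^{(H)}-B_0\|\xrightarrow{\mathbb P}0$.*

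The condition on the rows is absent from [5, Corollary 1]. Example 1 shows that it cannot be dropped.

## 4 Proofs

### 4.1 Preliminary results

The first two lemmas are stated under the assumptions of Theorem 2. Let $\vartheta_q$ be the volume of the unit ball of $\mathbb R^q$, and let
$$\delta(r):=\sup\{|\xi_{B,x}-\xi_{B,z}|:\ B\in\mathcal B_q,\ x\in\mathcal X,\ z\in T_{B,x}(r)\}.$$
Since $\mathcal X_0$ is compact and interior to $\mathcal X$, there is $r_0>0$ such that
$$x+Bv\in\mathcal X\quad\text{whenever }(B,x)\in\Theta\text{ and }\|v\|\le r_0.\tag{1}$$

**Lemma 1.** *i) We have $h\to0$, and $\delta(r)\to0$ as $r\to0$.*

*ii) Uniformly on $\Theta$, $\mathbb P(X\in T_\theta(r))=\vartheta_qr^q(f_\theta+O(r))$ as $r\to0$. Moreover, $\inf_\Theta f_\theta>0$.*

**Proof –** i) Given $\varepsilon>0$, fix $s>0$ with $\sup_\theta|\Delta_\theta(s,1)|\le\varepsilon$. Condition (H.5) at the levels $e^{-s}$ and $e^{-s-1}$ gives $\delta(h_n)\le2\varepsilon+2\omega_n$ for large $n$. Thus $\delta(h_n)\to0$.

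If $\delta(r)=0$ for some $r>0$, then $x\mapsto\xi_{B_0,x}$ is locally constant on the compact set $\mathcal X$. It then takes finitely many values, contrary to (C.1). So $\delta$ is positive and nondecreasing on $(0,\infty)$, and both claims follow.

ii) The expansion follows from (1) and (H.2) by integrating the density of $B^\top X$ over a ball. Suppose that $f_{\theta_m}\to0$ with $\theta_m\in\Theta$. Along a subsequence, $\theta_m\to(B,x)\in\mathcal V_q\times\mathcal X_0$. The expansion and Fatou's lemma give $\mathbb P(\|B^\top(X-x)\|<r)=O(r^{q+1})$. By equivalence of norms, the same holds for the canonical basis $B'$ of $\operatorname{span}(B)$. Hence $f_{B',x}=0$, contrary to (H.2). ∎

For $\theta\in\Theta$, define the normalized log-response
$$W_\theta:=\xi_\theta^{-1}\ln\big(Y/Q_\theta(\alpha)\big).$$
The next lemma shows that its tail within a window is nearly exponential. The second assertion is a bound of Potter type.

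**Lemma 2.** *For each $t\in\mathbb R$, uniformly in $\theta\in\Theta$ and $0<r\le2h$,*
$$\alpha^{-1}\,\mathbb P(W_\theta>t\mid X\in T_\theta(r))\to e^{-t}.$$
*With $b:=(\overline\gamma+1)/\underline\gamma$ and $n$ large, the left side is at most $e^{3-t/b}$ for all such $\theta,r$ and all $t\ge-1$.*

**Proof –** Membership of the window is determined by $B^\top X$. It is therefore enough to prove both claims conditionally on $B^\top X=B^\top z$, uniformly in $\theta=(B,x)\in\Theta$ and $z\in T_\theta(2h)$. Put $s=\ln(1/\alpha)$ and
$$g(t):=\big(\Lambda_{B,z}(s+t)-\Lambda_\theta(s)\big)/\xi_\theta,\qquad t>-s.$$
The function $g$ is nondecreasing. The conditional law of $W_\theta$ is that of $g(E-s)$, where $E$ is standard exponential, and $\mathbb P(E-s>t)=\alpha e^{-t}$.

Fix $t$. For large $n$, the level $\alpha e^{-t}$ lies in the range of (H.5), since $\alpha\to0$ and $n\alpha\to\infty$. The point $x+BB^\top(z-x)/2$ lies in $\mathcal X$ by (1). Applying (H.5) twice through this point gives
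$$|g(t)-t|\le\big(2\omega_n+|\Delta_\theta(s,t)|\big)/\underline\gamma\to0$$
uniformly. For each $\eta>0$ we thus have $g(t-\eta)<t<g(t+\eta)$ eventually. The conditional probability of $W_\theta>t$ then lies between $\alpha e^{-t-\eta}$ and $\alpha e^{-t+\eta}$, which proves the first claim.

For large $n$ we have $g(-2)\le-1$ and, by (U), $g(t+1)-g(t)\le b$ for all $t\ge-2$. Hence $g(j-2)\le bj-1$ for every integer $j\ge0$. The conditional probability of $W_\theta>bj-1$ is therefore at most $\alpha e^{2-j}$. Taking $j=\lfloor(t+1)/b\rfloor$ proves the second claim. ∎

The last lemma is the usual Chernoff bound.

**Lemma 3.** *Let $V_1,\dots,V_n$ be independent copies of $V\ge0$, with mean $\mu$ and $\mathbb E[V^2e^{aV}]\le K\mu<\infty$ for some $a,K>0$. For each $\eta>0$ there is $c=c(a,K,\eta)>0$ such that*
$$\mathbb P\Big(\Big|\sum_{i=1}^nV_i-n\mu\Big|>\eta n\mu\Big)\le2e^{-cn\mu}.$$

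**Proof –** For $|\lambda|\le a$ we have $e^{\lambda V}\le1+\lambda V+\lambda^2V^2e^{aV}$, so $\mathbb Ee^{\lambda(V-\mu)}\le e^{\lambda^2K\mu}$. Apply Markov's inequality with $\lambda=\pm\min(a,\eta/(2K))$. ∎

### 4.2 Proofs of main results

**Proof of Theorem 1 –** Let
$$D_n(B):=\frac1n\sum_{i=1}^n(\xi_{B,X_i}-\gamma(X_i))\,\mathbb I\{X_i\in\mathcal X_0\}.$$
Almost surely $D_n(B_0)=0$, so the inequality $\widehat\Psi_n(\widehat B_n)\le\widehat\Psi_n(B_0)$ gives $D_n(\widehat B_n)\le2e_n$. Let $F\subset\mathcal B_q$ be a finite $\rho$-net of the bounded set $\mathcal B_q$. By (C.4),
$$D(\widehat B_n)\le2e_n+\max_{B\in F}|D_n(B)-D(B)|+\rho\Big(\mathbb ER(X)+\frac1n\sum_{i=1}^nR(X_i)\Big).$$
By (C.5) and the law of large numbers, the right side tends to $2\rho\,\mathbb ER(X)$ in probability. As $\rho$ is arbitrary, $D(\widehat B_n)\xrightarrow{\mathbb P}0$. The continuous extension of $D$ to the compact set $\overline{\mathcal B}_q$ is bounded away from zero outside each neighbourhood of $\mathcal Z$, and the result follows. ∎

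**Proof of Proposition 1 –** i) Take $B_n\in\mathcal B_q$ converging to a point of $\mathcal Z\setminus\{B_0\}$, and let $\varepsilon_n=D(B_n)^{1/2}+1/n\to0$. The estimators $\widehat\xi_{B,x}=\xi_{B,x}-\varepsilon_n\mathbb I\{B=B_n\}$ satisfy (C.5). Up to a term free of $B$, their criterion is
$$D_n(B)-\varepsilon_n\,\mathbb I\{B=B_n\}\,\frac1n\sum_{i=1}^n\mathbb I\{X_i\in\mathcal X_0\}.$$
Markov's inequality gives $D_n(B_n)/\varepsilon_n\xrightarrow{\mathbb P}0$, and $\mathbb P(X\in\mathcal X_0)>0$ by (C.3). With probability tending to one, the display is negative at $B_n$ and nonnegative elsewhere, so $\widehat B_n=B_n$.

ii) Let $B_m\in\mathcal B_q$ converge to $B\in\mathcal Z$. Fatou's lemma gives $D(B)\le\liminf D(B_m)=0$. Since $D$ depends only on the span, (C.3) yields $\operatorname{span}(B)=\mathcal S_0$.

Write $A(C)$ for the top $q\times q$ block of a matrix $C$. Under the condition on the rows, $A(B)$ is invertible. For $C$ near $B$, the canonical basis of $\operatorname{span}(C)$ is then the Gram–Schmidt orthonormalization of $CA(C)^{-1}$. This continuous map fixes $B_m$ for all large $m$, so it fixes $B$. Thus $B=B_0$. ∎

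**Proof of Theorem 2 –** Fix $\varepsilon\in(0,1)$. Put $T_\theta^\pm:=T_\theta(h\pm h/n)$ and $k_\theta:=\vartheta_qf_\theta\,nh^q\alpha$. By Lemma 1, $\inf_\Theta k_\theta/\ln n\to\infty$.

*Step 1: a grid.* The set $\{(\theta,\xi_\theta):\theta\in\Theta\}$ is bounded in a space of fixed dimension. It therefore contains an $n^{-3}$-net, indexed by a set $\Theta_n\subset\Theta$ whose size is polynomial in $n$. Moving $(B,x)$ by $O(n^{-3})$ changes $B^\top(z-x)$ by $O(n^{-3})$, uniformly in $z\in\mathcal X$. This is $o(h/n)$, since $nh\to\infty$. So, for large $n$, to every $\tau\in\Theta$ there corresponds $\theta\in\Theta_n$ with
$$T_\theta^-\subset T_\tau(h)\subset T_\theta^+,\qquad|\xi_\tau-\xi_\theta|=O(n^{-3}).\tag{2}$$

*Step 2: sums on the grid.* Let $W_{\theta,i}$ be $W_\theta$ with $Y_i$ in place of $Y$, and define
$$M_\theta^\pm:=\sum_{i=1}^n\mathbb I\{X_i\in T_\theta^\pm\},\qquad N_\theta^\pm:=\sum_{i=1}^n\mathbb I\{X_i\in T_\theta^\pm,\ W_{\theta,i}>\pm\varepsilon\},$$
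$$G_\theta^\pm:=\sum_{i=1}^n\mathbb I\{X_i\in T_\theta^\pm\}\,(W_{\theta,i}\pm\varepsilon)_+.$$
We claim that, almost surely and uniformly in $\theta\in\Theta_n$,
$$\alpha M_\theta^\pm/k_\theta\to1,\qquad N_\theta^\pm/k_\theta\to e^{\mp\varepsilon},\qquad G_\theta^\pm/k_\theta\to e^{\pm\varepsilon}.\tag{3}$$

By Lemmas 1 and 2, the expectations of these ratios have the stated limits, uniformly on $\Theta$. For $G_\theta^\pm$, integrate the tail in Lemma 2 over $t>\mp\varepsilon$ and use dominated convergence along an arbitrary sequence $\theta_n$.

Lemma 3 applies to each of the six sums, with $a=1/(2b)$ and a constant $K$ free of $n$ and $\theta$. This is clear for the indicators. A summand $V$ of $G_\theta^\pm$ satisfies $\mathbb P(V>v)=O(k_\theta/n)\,e^{-v/b}$ uniformly in $v\ge0$, by Lemma 2. Hence $\mathbb E[V^2e^{aV}]=O(k_\theta/n)=O(\mathbb EV)$.

For each $\eta>0$ and large $n$, the probability that some sum on the grid differs from its mean by more than $\eta$ times that mean is thus at most
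$$12\operatorname{card}(\Theta_n)\exp(-c'nh^q\alpha),$$
for some $c'>0$. This is summable in $n$, and the Borel–Cantelli lemma proves (3).

*Step 3: the sandwich.* Work on the event where (3) holds. Let $\tau\in\Theta$, choose $\theta$ as in (2), and put $k=\lfloor\alpha M_\tau\rfloor$. All limits below are uniform in $\tau$. Since $M_\theta^-\le M_\tau\le M_\theta^+$, we have $k/k_\theta\to1$. For large $n$, it follows that $k\ge2$ and
$$N_\theta^+<k<N_\theta^-.$$
Consider the values $W_{\theta,i}$ with $X_i\in T_\tau(h)$. By (2), fewer than $k$ of them exceed $\varepsilon$, and more than $k$ exceed $-\varepsilon$. Their $(k+1)$-th largest value $w$ therefore lies in $[-\varepsilon,\varepsilon]$. Whether or not there are ties, the definition of the estimator reads
$$\widehat\xi_\tau^{(H)}=\frac{\xi_\theta}k\sum_{i=1}^n\mathbb I\{X_i\in T_\tau(h)\}\,(W_{\theta,i}-w)_+.$$
The sum increases with the window and decreases with $w$. Consequently,
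$$G_\theta^-/k\ \le\ \widehat\xi_\tau^{(H)}/\xi_\theta\ \le\ G_\theta^+/k.$$
With (2) and (3), this gives
$$\limsup_{n\to\infty}\ \sup_{\tau\in\Theta}|\widehat\xi_\tau^{(H)}-\xi_\tau|\le\overline\gamma(e^\varepsilon-1)\quad\text{almost surely}.$$
Let $\varepsilon\to0$ along a sequence. ∎

**Proof of Corollary 1 –** Theorem 2 gives (C.5). By Theorem 1 and Proposition 1 ii), only lower semicontinuity remains to be checked. Let $B_m\to B$ in $\mathcal V_q$, and let $z$ attain the maximum defining $\xi_{B,x}$. Then $B_m^\top(z-x)\to0$, and this remains true when $B_m$ is replaced by the canonical basis of its span. By Lemma 1 i),
$$\xi_{B,x}=\gamma(z)\le\xi_{B_m,z}\le\xi_{B_m,x}+o(1).\qquad∎$$

## Appendix – Two points in the formulation of [5]

### The canonical basis

**Example 1.** Let $X$ have density proportional to $(1-x_1^2-x_2^2)^{1/2}$ on the unit disc, and let $\mathcal X_0$ be the concentric closed disc of radius $1/2$. Put $\gamma(x)=2+x_2$ and $\ln Y=\gamma(X)E$, with $E$ standard exponential and independent of $X$. Then $q=1$ and $B_0=(0,1)^\top$. For $B=(b_1,b_2)^\top$ and $t=B^\top x$,
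$$\xi_{B,x}=2+b_2t+|b_1|\sqrt{1-t^2},\qquad f_{B,x}=\tfrac34(1-t^2).$$
Conditions (C.1)–(C.3) and (H.1)–(H.3) are immediate. Condition (C.4) holds because $\sqrt{1-t^2}$ is the Euclidean norm of $\big((1-x_1^2-x_2^2)^{1/2},\ b_1x_2-b_2x_1\big)$. Letting $B\to-B_0$ with $b_1>0$ shows that $-B_0\in\mathcal Z$. By Proposition 1 i), the printed form of [5, Theorem 1] fails in this model.

The printed form of [5, Corollary 1] fails too. Take $h=n^{-1/2}$ and $\alpha=n^{-1/4}$. Given $B^\top X=t$, we have $\gamma(X)=2+b_2t+b_1\sqrt{1-t^2}\,\zeta$, where $\zeta$ has the semicircle law on $[-1,1]$. Changing $t$ by at most $h$ multiplies this by $1+O(\sqrt h)$, so $\omega_n=O(\sqrt h\ln n)\to0$. Also $y^{1/\xi_\theta}S_\theta(y)$ is nonincreasing for $y\ge1$. Hence $\Delta_\theta(s,t)\le0$ for $t>0$, and the printed (H.4) holds.

The local Hill criterion is almost surely constant near $B_0$, so it has a minimizer with $b_1>0$. The reflection $x_1\mapsto-x_1$ preserves the model and exchanges the lines spanned by $(b_1,b_2)^\top$ and $(b_1,-b_2)^\top$. With probability at least $1/2$, some minimizer therefore has $b_2\le0$, and its Euclidean distance from $B_0$ is at least $\sqrt2$.

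### The absolute value in (H.4)

Let $\mathbb E_\theta$ denote expectation given $B^\top X=B^\top x$. We use here the conventions of [5, Section 2.2]: $S_\theta(y)=\mathbb E_\theta S(y,X)$, and $\xi_\theta$ is the right endpoint of $\gamma(X)$ under this conditional law. The function $\ell_\theta$ is introduced in [5] through a result that assumes (C.2). Under that condition, no form of (H.4) is needed.

**Proposition 2.** *With these conventions, (M), (C.1), (C.2), (H.3) and (H.5) imply (U).*

**Proof –** The function $\psi_\theta(t):=-\ln\mathbb E_\theta[c(X)e^{-t/\gamma(X)}]$ is concave. It satisfies $|\psi_\theta(0)|\le C$ for a constant $C$, $1/\xi_\theta\le\psi_\theta'\le1/\underline\gamma$, and $\psi_\theta(t)/t\to1/\xi_\theta$. By (C.2), $\psi_\theta(t)+\ln S_\theta(e^t)\to0$ uniformly in $\theta$, so $\Lambda_\theta(s)-\psi_\theta^{-1}(s)\to0$ uniformly. It suffices to prove that $\psi_\theta'(t)\to1/\xi_\theta$ uniformly. We follow the proof of Dini's theorem, identifying $\theta$ with $(BB^\top,x)$, which ranges over a compact set.

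First, $\xi_\theta$ is upper semicontinuous on this set. Indeed, the continuous function $\widetilde\gamma(z):=\xi_{B_0,z}$ equals $\gamma$ on a dense subset of $\mathcal X$. Condition (H.3) then gives $\gamma(z)\le\widetilde\gamma(z)\le\xi_{B,z}$ everywhere. So $\xi_\theta$ is the maximum of $\widetilde\gamma$ over $\{z\in\mathcal X:BB^\top(z-x)=0\}$, and the claim follows from compactness of $\mathcal X$.

Second, $S_\theta(y)$ is lower semicontinuous in $\theta$. Let $\varphi$ be bounded and Lipschitz. By (H.5), $\int_0^1\varphi(\ln Q_\theta(u))\,du$ is the uniform limit, as $r\to0$, of the continuous functions
$$\theta\mapsto\frac{\mathbb E[\varphi(\ln Y)K_{\theta,r}]}{\mathbb EK_{\theta,r}},\qquad K_{\theta,r}:=\big(r-\|BB^\top(X-x)\|\big)_+.$$
The conditional law is thus weakly continuous in $\theta$, which gives the claim.

Hence $F_t(\theta):=(C+1-\ln S_\theta(e^t))/t-1/\xi_\theta$ is upper semicontinuous, and it tends to $0$ pointwise as $t\to\infty$. By concavity, there is $t_0$ such that
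$$0\le\psi_\theta'(t')-1/\xi_\theta\le F_t(\theta)\quad\text{for all }\theta\text{ and }t'\ge t\ge t_0.$$
For each $\varepsilon>0$, finitely many of the open sets $\{F_t<\varepsilon\}$, $t\ge t_0$, cover the parameter set. This proves the uniform convergence. ∎

If both (C.2) and the absolute value are omitted, uniform consistency can fail. Take $p=q=1$, $X$ uniform on $[-1,1]$, $\mathcal X_0=[-1/2,1/2]$, $h=n^{-1/2}$, $\alpha=n^{-1/4}$ and, with $1/0=\infty$,
$$\Lambda_x(s)=(3+x)s-\min\{1,(s-1/|x|)_+\}.$$
Then $\Delta_x(s,t)\le0$ for $t>0$, and $\omega_n=O(h\ln^2n)$. At the point $x_n=1/\ln(1/\alpha)$, the function $g$ of Lemma 2 tends to $t-\min(1,t_+)/3$. Steps 2 and 3, applied at this single point, give $\widehat\xi^{(H)}_{x_n}\to3-\mathbb E\min(1,E)=2+e^{-1}$, whereas $\xi_{x_n}\to3$.
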